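\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\hD}{\widehat{\mathcal D}}
\newcommand{\tD}{\widetilde{\mathcal D}}
\newcommand{\hf}{\widehat f}
\newcommand{\hg}{\widehat g}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Sharp uniform-in-bandwidth rates and an exact law of the iterated logarithm for kernel estimators of divergence measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel plug-in estimators of the R\'enyi and Tsallis divergences of order $\alpha\in(0,1)$. For H\"older densities that may vanish, we find their sharp almost sure rate, simultaneously for all bandwidths and truncation levels. We then prove an exact law of the iterated logarithm about the mean, uniformly over the whole range $h\to0$, $nh^d\to\infty$, with one or both densities unknown. It needs no smoothness, boundedness or tail condition. With one unknown density, it holds for every pair of densities if $\alpha>1/2$. If $\alpha\le1/2$, it holds under absolute continuity exactly when the influence function has finite variance. Asymptotic 100\% certainty intervals with exact constants follow.
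\end{abstract}

\tableofcontents

\section{Introduction}

Goodness-of-fit testing, classification and image registration all call for a numerical measure of the discrepancy between two distributions. The R\'enyi, Tsallis, Hellinger and Bhattacharyya divergences are standard choices. For densities $f$ and $g$ on $\R^d$, each is a function of the integral $\D_\alpha=\int f^\alpha g^{1-\alpha}$, and the simplest way to estimate it is to insert kernel density estimators. Since the bandwidth is usually selected from the data, one wants limit theorems that are uniform in the bandwidth, in the sense of Einmahl and Mason \cite{EM}.

Dhaker, Ngom, Mendy and Deme \cite{DNMD} proved such a theorem, following the work of Bouzebda and Elhattab \cite{BE} on entropy. Let $f$ be bounded and Lipschitz, let $g$ be known with $\int g^{1-\alpha}<\infty$, and truncate the density estimator at a level $\gamma_n$. If $h_n''\to0$ and $nh_n'^d/\log n\to\infty$, their Theorem 1 bounds the error almost surely, uniformly in $h\in[h_n',h_n'']$, by a multiple of
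\begin{equation}\label{old}
\left(\frac{\log(1/h_n')\vee\log\log n}{nh_n'^d}\right)^{\alpha/2}\vee\gamma_n^\alpha\vee h_n''^{\alpha}.
\end{equation}
(Their rates are written in terms of the volume of the window, which is our $h^d$.) They leave open uniformity in $\gamma_n$ and the case of two unknown densities.

Finer results are known under stronger assumptions. For smooth densities bounded away from zero, Singh and P\'oczos \cite{SP} prove concentration of a clipped plug-in estimator at scale $n^{-1/2}$ for each bandwidth, Moon et al.\ \cite{MSGH} prove a central limit theorem, and Krishnamurthy et al.\ \cite{KKPW} construct bias-corrected estimators. Berrett and Samworth \cite{BS} obtain efficient nearest neighbour estimators under smoothness and tail conditions. Sreekumar and Kato \cite{SK} give deviation bounds for Gaussian-smoothed divergences, with constants that depend on the bandwidth. For smooth integral functionals, see Mason, Nadaraya and Sokhadze \cite{MNS} and the uniform-in-bandwidth theorems of Gin\'e and Mason \cite{GM}. For densities that may vanish, Han, Jiao, Weissman and Wu \cite[Theorem 3]{HJWW} find the mean square rate of the plug-in entropy estimator with a nonnegative kernel and the best deterministic bandwidth. This is the closest precedent of our first theorem.

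We strengthen \eqref{old} in two ways. Theorem \ref{th1} replaces its first term by $(nh^d)^{-\alpha}$, so the exponent doubles and the logarithm disappears. The bound holds for all $h>0$ and $\gamma\ge0$ at once, and none of its terms can be reduced. Theorem \ref{th2}, our main result, identifies the random part of the error exactly. To first order it does not depend on the bandwidth, and its size is $\sigma\sqrt{2\log\log n/n}$, where $\sigma^2$ is the variance of the influence function. In contrast with the limit theorems for divergences cited above, it imposes no regularity on the densities. Both results have two-sample versions, so both questions of \cite{DNMD} are answered.

The use of Poissonization and of sets on which an arbitrary density behaves well comes from the work of Gin\'e, Mason and Zaitsev \cite{GMZ} on the $L_1$ error. The additional difficulty here is that $u\mapsto u^\alpha$ is not Lipschitz at zero. The region where $f$ is small must be controlled, uniformly in the bandwidth, with only a second moment.

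Section 2 defines the estimators. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

\section{Divergence Measures and Estimation}

Let $f,g$ be densities on $\R^d$, with distributions $F,G$. Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The R\'enyi and Tsallis divergences are
\begin{equation}\label{div}
\D_\alpha^R=-\frac{\log\D_\alpha}{\beta},\qquad \D_\alpha^T=\frac{1-\D_\alpha}{\beta},\qquad\text{where }\ \D_\alpha=\int f^\alpha g^\beta .
\end{equation}
The Hellinger and Bhattacharyya divergences are $1-\D_{1/2}$ and $-\log\D_{1/2}$.

Let $(X_i)$ and $(Y_i)$ be independent i.i.d.\ sequences with densities $f$ and $g$. Given a kernel $K$, write $K_h=h^{-d}K(\cdot/h)$, $f_h=K_h*f$, and
\[
\hf_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hg_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-Y_i).
\]
The estimator of \cite{DNMD}, its untruncated form and its two-sample version are
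\[
\hD_{n,h,\gamma}=\int_{\{\hf_{n,h}\ge\gamma\}}\hf_{n,h}^{\,\alpha}\,g^\beta,\qquad
\hD_{n,h}=\hD_{n,h,0},\qquad
\tD_{n,h}=\int(\hf_{n,h})_+^\alpha(\hg_{n,h})_+^\beta .
\]
A superscript $R$ or $T$ on an estimator means that it has been substituted into \eqref{div}. For some $s\in(0,2]$, we consider the following conditions.

\medskip
\noindent(\textbf{K.1}) $K$ is bounded, $\int K=1$, $\int(1+|u|^s)|K(u)|du<\infty$, and $\int uK(u)du=0$ if $s>1$.

\smallskip
\noindent(\textbf{K.2}) For some $C,\kappa>0$, $\|K_h-K\|_1\le C|h-1|^\kappa$ for $1/2\le h\le2$.

\smallskip
\noindent(\textbf{F.1}) For all $x,y$, $|f(y)-f(x)|\le L|y-x|^s$ if $s\le1$, and $|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le L|y-x|^s$ if $s>1$.

\medskip
The kernel may take negative values. The setting of \cite{DNMD} is $s=1$, where the moment condition in (K.1) is implicit in the bias bound. Their bounded variation condition then implies (K.2). Indeed, changing one coordinate at a time bounds the integral of $|K_h-K|$ over $[-r,r]^d$ by $Cr^d|h-1|$, and the rest of the integral is $O(r^{-s})$.

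We call $\HH_n=[h_n',h_n'']$ an \emph{admissible range} if $h_n''\to0$ and $nh_n'^d\to\infty$. By H\"older's inequality,
\begin{equation}\label{L1}
\Big|\int(p_+^\alpha-q_+^\alpha)w\Big|\le\|p-q\|_1^\alpha\,\|w\|_{1/\beta}.
\end{equation}
If $K$ is a density, Devroye's theorem \cite{Dev} gives $\E\|\hf_{n,h_n}-f\|_1\to0$ for every $f$, whenever $h_n\to0$ and $nh_n^d\to\infty$. Under (K.2), the bounded difference inequality on a grid of polynomial size turns this into
\begin{equation}\label{dev}
\sup_{h\in\HH_n}\|\hf_{n,h}-f\|_1\to0\quad\text{a.s.\ and in mean}
\end{equation}
for every admissible range. Uniform consistency of $\hD_{n,h}$ is therefore a consequence of classical results. Our concern is the size of the error.

\section{Main Results}

Put $\rho_{n,h}=h^s+(nh^d)^{-1}$. We begin with a single bandwidth and a general weight. All proofs are in Section \ref{proofs}.

\begin{Lem}\label{lem1}
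Assume (K.1) and (F.1). Let $w\ge0$ satisfy $\int w+\int w^{1/\beta}\le W$, and let $V=\int((\hf_{n,h})_+^\alpha-f^\alpha)w$. Then $|\E V|\le C\rho_{n,h}^\alpha$. If also $\alpha s/(s+d)<1/2$, then
\[
\PP\big(|V|>C\rho_{n,h}^\alpha\big)\le3\exp(-n^c).
\]
The constants $c,C>0$ depend only on $\alpha,s,d,L,K,W$.
\end{Lem}

The condition $\alpha s/(s+d)<1/2$ is automatic if $s\le1$ or $d\ge2$.

\begin{Theo}\label{th1}
Assume (K.1--2) and $\alpha s/(s+d)<1/2$.

(i) Let $f$ satisfy (F.1) and let $\int g^\beta\le W$. With probability at least $1-C\exp(-n^c)$,
\begin{equation}\label{rate}
|\hD_{n,h,\gamma}-\D_\alpha|\le C\big(h^{\alpha s}+(nh^d)^{-\alpha}+\gamma^\alpha\big)\qquad\text{for all }h>0,\ \gamma\ge0,
\end{equation}
where $c,C>0$ depend only on $\alpha,s,d,L,K,W$. In particular, \eqref{rate} holds almost surely for all large $n$.

(ii) Let $K$ have compact support, let $g=\one_{[0,1]^d}$, and fix $L>0$. There is $c>0$ such that, whenever $\rho_{n,h}+\gamma\le c$, some density $f$ satisfying (F.1) has
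\[
|\E\hD_{n,h,\gamma}-\D_\alpha|\ge c\big(h^{\alpha s}+(nh^d)^{-\alpha}+\gamma^\alpha\big).
\]
\end{Theo}

For Lipschitz densities, the best rate that \eqref{old} can give is $(\log n/n)^{\alpha/(d+2)}$. For the same estimator, \eqref{rate} gives $n^{-\alpha/(d+1)}$. The next two corollaries pass to the divergences and to two samples.

\begin{Coro}\label{co1}
Under the assumptions of Theorem \ref{th1}(i), for every admissible range and every $\gamma_n\to0$,
\[
\sup_{h\in\HH_n}\sup_{0\le\gamma\le\gamma_n}|\hD^T_{n,h,\gamma}-\D^T_\alpha|
=O\big((nh_n'^d)^{-\alpha}\vee\gamma_n^\alpha\vee h_n''^{\alpha s}\big)\quad\text{a.s.}
\]
The same holds for the R\'enyi divergence if $\D_\alpha>0$.
\end{Coro}

\begin{Coro}\label{co2}
Assume (K.1--2), and let $f$ and $g$ satisfy (F.1) with $s\le2\wedge d$. Suppose that $\int|x|^r(f+g+|K|)dx<\infty$ for some $r>d\max(\alpha/\beta,\beta/\alpha)$. Then
\[
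\sup_{h>0}\ \rho_{n,h}^{-(\alpha\wedge\beta)}\,|\tD_{n,h}-\D_\alpha|=O(1)\quad\text{a.s.}
\]
\end{Coro}

We now drop the smoothness of $f$ and the integrability of $g^\beta$, and determine the fluctuations exactly. The earlier conditions are replaced by the following two.

\medskip
\noindent(\textbf{K.3}) $K$ is a bounded density with compact support, bounded away from zero near the origin, and $K(ru)\ge K(u)$ for all $u$ and $0<r\le1$.

\smallskip
\noindent(\textbf{F.2}) Either $\alpha>1/2$, or else $G\ll F$ and $\int_{\{f>0\}}f^{2\alpha-1}g^{2\beta}<\infty$.

\medskip
The uniform, triangular and Epanechnikov kernels satisfy (K.3), in radial or product form. Condition (K.3) implies (K.2), since it gives $\|K_h-K_{h'}\|_1\le2(1-(h/h')^d)$ for $h\le h'$. The integral in (F.2) is at most one when $\alpha\ge1/2$. Define
\[
\psi=\alpha(g/f)^\beta\one_{\{f>0\}},\qquad\widetilde\psi=\beta(f/g)^\alpha\one_{\{g>0\}},\qquad\eps_n=\sqrt{\frac{2\log\log n}{n}},
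\]
and put $\sigma^2=\operatorname{Var}\psi(X_1)$ and $\widetilde\sigma^2=\sigma^2+\operatorname{Var}\widetilde\psi(Y_1)$.

\begin{Theo}\label{th2}
Assume (K.3), and let $f$ and $g$ be densities.

(i) Under (F.2), for every admissible range, almost surely,
\begin{equation}\label{lin}
\sup_{h\in\HH_n}\Big|\hD_{n,h}-\E\hD_{n,h}-\frac1n\sum_{i=1}^n\big(\psi(X_i)-\alpha\D_\alpha\big)\Big|=o(\eps_n).
\end{equation}
Consequently,
\[
\limsup_{n\to\infty}\ \sup_{h\in\HH_n}\frac{|\hD_{n,h}-\E\hD_{n,h}|}{\eps_n}=\sigma\quad\text{a.s.}
\]

(ii) If (F.2) holds for both $(\alpha,f,g)$ and $(\beta,g,f)$, then for every admissible range, almost surely,
\[
\sup_{h\in\HH_n}\Big|\tD_{n,h}-\E\tD_{n,h}-\frac1n\sum_{i=1}^n\big(\psi(X_i)+\widetilde\psi(Y_i)-\D_\alpha\big)\Big|=o(\eps_n),
\]
and the corresponding upper limit equals $\widetilde\sigma$.

(iii) If $\int_{\{f>0\}}f^{2\alpha-1}g^{2\beta}=\infty$, then both upper limits are almost surely infinite for the admissible range $[n^{-1/(2d)},n^{-1/(3d)}]$.
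\end{Theo}

For example, part (ii) covers the Hellinger divergence between \emph{any} two densities with equivalent distributions, and then $\widetilde\sigma^2=(1-\D_{1/2}^2)/2$.

To centre at the true value one needs a small bias. The linear term in \eqref{lin} is free of $h$, so several bandwidths can be combined, as in the ensemble method of \cite{MSGH}, without changing the constant. For an integer $m\ge1$ let
\[
\overline\D_{n,h}=\sum_{j=1}^m(-1)^{j-1}\binom mj\hD_{n,jh},
\]
which is $\hD_{n,h}$ when $m=1$.

\begin{Coro}\label{co3}
Assume (K.3), (F.2) and $\D_\alpha>0$. Let $\HH_n$ be admissible, with
\begin{equation}\label{bias}
\sup_{h\in\HH_n}|\E\overline\D_{n,h}-\D_\alpha|=o(\eps_n).
\end{equation}
Then, for every choice of $h_n\in\HH_n$, possibly depending on the data, almost surely,
\[
\limsup_{n\to\infty}\pm\frac{\overline\D^T_{n,h_n}-\D^T_\alpha}{\eps_n}=\frac\sigma\beta,\qquad
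\limsup_{n\to\infty}\pm\frac{\overline\D^R_{n,h_n}-\D^R_\alpha}{\eps_n}=\frac\sigma{\beta\D_\alpha}.
\]
Conditions (F.2) and \eqref{bias} hold in each of the following cases.

(a) $d=m=1$, $\alpha\ge3/4$, $K$ is symmetric, $f$ satisfies (F.1) with $s=2$, $\int g^\beta<\infty$, and $\HH_n=[n^{1/(2\alpha)-1},n^{-1/(4\alpha)}]$.

(b) $m\ge d$, $f$ has bounded continuous derivatives of orders $0,\dots,m$, $\inf_{\{g>0\}}f>0$, $g$ is bounded, and $\HH_n=[n^{-1/(2d)},n^{-1/(2m)}]$.
\end{Coro}

In this setting, suppose that $\sigma>0$ and consider the intervals
\[
\overline\D^T_{n,h_n}\pm\frac{z\sigma\eps_n}{\beta},\qquad
\overline\D^R_{n,h_n}\pm\frac{z\sigma\eps_n}{\beta\,\overline\D_{n,h_n}}.
\]
Almost surely, they contain the true divergences for all large $n$ if $z>1$, and they miss them infinitely often if $z<1$. They are thus asymptotic 100\% certainty intervals whose constant cannot be lowered. If $\alpha>1/2$, then $\sigma^2=\alpha^2(\D_{2\alpha-1}-\D_\alpha^2)$. By \eqref{L1} and \eqref{dev}, $\sigma$ may then be replaced by its plug-in estimator.

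\section{Concluding remarks and future works}

The worst-case error in Theorem \ref{th1} is caused by the bias, while the fluctuations in Theorem \ref{th2} are those of a sample mean. The lower bound in Theorem \ref{th1} concerns the plug-in estimator and is not a minimax statement. For entropy, other estimators are known to gain a logarithmic factor \cite{HJWW}.

We have not proved Theorem \ref{th2} for signed kernels or kernels with unbounded support, and we do not claim that absolute continuity in (F.2) is necessary. Our constants depend on $\alpha$, so the Kullback--Leibler divergence needs a separate argument.

\section{Proofs of main results}\label{proofs}

The constants $c,C$ may change from line to line. For a random variable $\xi$ we write $\|\xi\|_{(k)}=(\E|\xi|^k)^{1/k}$. We use two standard inequalities; see \cite[Chapters 2 and 12]{BLM}.

\emph{Bernstein's inequality.} If the $\xi_j$ are independent and $\E|\xi_j|^k\le k!\,v_jb^{k-2}$ for all integers $k\ge2$, then
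\[
\PP\Big(\big|\textstyle\sum_j(\xi_j-\E\xi_j)\big|>C\big(\sqrt{u\sum_jv_j}+bu\big)\Big)\le2e^{-u}.
\]
If $\|\xi_j\|_{(k)}\le kc_j$, one may take $v_j=Cc_j^2$ and $b=C\sup_jc_j$. The same bound holds for a Poisson integral of a function bounded by $b$, with its variance in place of $\sum_j v_j$.

\emph{The Talagrand--Bousquet inequality.} Let $Z=\sup_\varphi n^{-1}\sum_{i\le n}(\varphi(X_i)-\E\varphi(X_i))$, over a countable class with $|\varphi|\le b$ and $\E\varphi^2(X_1)\le v_0$. Then $\PP(Z>2\E Z+C\sqrt{v_0u/n}+Cbu/n)\le e^{-u}$.

\bigskip\noindent\textbf{Proof of Lemma \ref{lem1}.}
Write $\rho=\rho_{n,h}$, $\bar f=f+\rho$ and $e=\hf_{n,h}-f_h$. Note that $\rho\ge n^{-s/(s+d)}$ and $h^{-d}\le n\rho$. Condition (F.1) gives $f(y)\le2f(x)+2L|y-x|^s$. (For $s>1$, add the inequalities at $y$ and $2x-y$ and use $f\ge0$.) With (K.1), we get
\[
|f_h-f|\le C\rho,\qquad|K_h|*f\le C\bar f,\qquad\E e^2\le C\rho\bar f.
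\]
By homogeneity and Taylor's formula,
\begin{equation}\label{taylor}
|y_+^\alpha-z^\alpha-\alpha z^{-\beta}(y-z)|\le Cz^{\alpha-2}(y-z)^2\qquad(y\in\R,\ z>0).
\end{equation}
Take $y=\hf_{n,h}$ and $z=\bar f$, and use $0\le\bar f^\alpha-f^\alpha\le\rho^\alpha$. This gives
\begin{equation}\label{split}
|V-\alpha\Lambda|\le C\rho^\alpha+C\rho^{-\beta}\|e\|_H^2,\qquad\Lambda=\int e\bar f^{-\beta}w,
\end{equation}
where $H=L^2(w\bar f^{-1}dx)$. Since $\E\Lambda=0$ and $\E\|e\|_H^2\le C\rho$, the bias bound follows.

Now let $u=n^c$ with $2c=(\alpha\wedge\frac12)-\alpha s/(s+d)>0$. The term $\Lambda$ is the centred sample mean of $\varphi(y)=\int K_h(x-y)\bar f^{-\beta}(x)w(x)dx$. By H\"older's inequality,
\[
|\varphi(y)|^{1/\beta}\le C\int|K_h(x-y)|\,\bar f^{-1}(x)\,w^{1/\beta}(x)dx.
\]
Hence $\E|\varphi(X_1)|^{1/\beta}\le C$ and $\|\varphi\|_\infty\le Cn^\beta$, so $\E\varphi^2(X_1)\le Cn^{(1-2\alpha)_+}$. By Bernstein's inequality, $|\Lambda|\le Cun^{-(\alpha\wedge1/2)}\le C\rho^\alpha$ outside an event of probability $2e^{-u}$.

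Next, $\|e\|_H$ is the supremum of the centred sample means of the functions $\varphi_q(y)=\int K_h(x-y)(qw/\bar f)(x)dx$, for $q$ in a countable dense subset of the unit ball of $H$. We have
\[
\varphi_q(y)^2\le\int|K_h(x-y)|w(x)dx\ \int|K_h(x-y)|\frac{q^2w}{\bar f^2}(x)dx.
\]
The first factor is at most $\|K_h\|_{1/\alpha}\|w\|_{1/\beta}\le C(n\rho)^\beta$. The second is at most $Cn$, and its mean at $y=X_1$ is at most $C$. By the Talagrand--Bousquet inequality, outside an event of probability $e^{-u}$,
\[
\|e\|_H^2\le C\rho+Cu^2(n\rho)^\beta/n=C\rho\big(1+u^2(n\rho)^{-\alpha}\big)\le C\rho.
\]
Insert both bounds in \eqref{split}.\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{th1}.}
(i) Since $0\le\hD_{n,h}-\hD_{n,h,\gamma}\le W\gamma^\alpha$, we may take $\gamma=0$. If $h\notin[n^{-1/d},1]$, then $\rho_{n,h}\ge1$, and $0\le\hD_{n,h}\le\|K\|_1^\alpha$ suffices. On $[n^{-1/d},1]$ take a geometric grid of ratio $1+n^{-1/\kappa}$. It has polynomially many points. By (K.2) and \eqref{L1}, moving $h$ to an adjacent grid point changes $\hD_{n,h}$ by at most $Cn^{-\alpha}\le C\rho_{n,h}^\alpha$. Apply Lemma \ref{lem1} with $w=g^\beta$, a union bound and the Borel--Cantelli lemma.

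(ii) Put $\tau=(nh^d)^{-1}$. By the Riemann--Lebesgue lemma, fix $\omega>0$ such that $\varrho=|\int e^{i\omega u_1}K(u)du|<1$. For a small constant $\eta>0$, consider
\[
\phi_1=\eta(\tau\vee\gamma),\qquad\phi_2(x)=\eta h^s\big(1+\cos(\omega x_1/h)\big).
\]
Each agrees on $[-1,2]^d$ with a density satisfying (F.1). Indeed, its product with a fixed smooth cutoff has mass at most $C\eta$ and satisfies (F.1) with constant $C\eta$. The missing mass can be put in a distant, wide, smooth bump. For small $h$, only observations in $[-1,2]^d$ affect the estimator.

For $\phi_1$ we have $\D_\alpha=\eta^\alpha(\tau\vee\gamma)^\alpha$. If $\tau\ge\gamma$, subadditivity of $y^\alpha$ gives $\E\hD_{n,h,\gamma}\le\eta\tau^\alpha\int|K|^\alpha$. If $\gamma>\tau$, the bound $y^\alpha\le\gamma^{-\beta}y$ for $y\ge\gamma$ gives $\E\hD_{n,h,\gamma}\le\eta\gamma^\alpha\|K\|_1$. For small $\eta$, the absolute bias is therefore at least $c(\tau\vee\gamma)^\alpha$.

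For $\phi_2$ we have $f_h(x)=\eta h^s(1+\varrho\cos(\omega x_1/h+\vartheta))$ on $[0,1]^d$, for some phase $\vartheta$. The mean of $(1+\varrho\cos)^\alpha$ over a period is even and strictly concave in $\varrho$, hence strictly decreasing on $[0,1]$. So $\int(f_h^\alpha-f^\alpha)g^\beta\ge ch^{\alpha s}$ for small $h$. Moreover, $\operatorname{Var}\hf_{n,h}\le C\tau h^s$ on the cube, so
\[
\Big|\E\hD_{n,h,\gamma}-\int f_h^\alpha g^\beta\Big|\le\gamma^\alpha+C(\tau h^s)^{\alpha/2}.
\]
Use $\phi_2$ if $(\tau\vee\gamma)/h^s$ is below a small constant, and $\phi_1$ otherwise.\qed

\bigskip\noindent\textbf{Proof of Corollaries \ref{co1} and \ref{co2}.}
The first follows from \eqref{rate}, because the maps in \eqref{div} are locally Lipschitz. For the second, write
\[
\tD_{n,h}-\D_\alpha=\int\big((\hf_{n,h})_+^\alpha-f^\alpha\big)(\hg_{n,h})_+^\beta+\int\big((\hg_{n,h})_+^\beta-g^\beta\big)f^\alpha.
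\]
H\"older's inequality gives $\int|p|^\beta\le C(\int|p|(1+|x|)^rdx)^\beta$, and likewise with $\alpha$ in place of $\beta$. Hence $\int f^\alpha<\infty$. By the strong law, also $\sup_n\sup_{h\le1}\int|\hg_{n,h}|^\beta<\infty$ almost surely. Apply Lemma \ref{lem1} to the first term conditionally on $(Y_i)$, and to the second with the roles of the densities exchanged. Conclude by the grid argument of Theorem \ref{th1}(i).\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{th2}.}
Dilating $K$ multiplies all bandwidths by a constant. For (i) and (ii) we may therefore assume
\[
c\one_{[-1,1]^d}\le K\le\one_{[-R,R]^d}.
\]
We work on blocks $N\le n<2N$, where $N$ is a large power of two, and put
\[
\ell=\log N,\qquad\delta=\ell^{-4-7/(\alpha\wedge\beta)}.
\]
By the Borel--Cantelli lemma, events of probability $O(\ell^{-2})$ can be discarded.

\medskip\noindent\emph{Step 1: Poissonization.}
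Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit rate Poisson process $(\mathcal N_t)$, independent of the data. Put $\overline\Pi_t(\varphi)=\sum_{\Gamma_i\le t}\varphi(X_i)-t\int\varphi f$. For $\theta=(t,h)$, define
\[
S_\theta(x)=\sum_{\Gamma_i\le t}K\Big(\frac{x-X_i}h\Big),\qquad\lambda_\theta=\E S_\theta=th^df_h,\qquad
T_\theta(w)=(th^d)^{-\alpha}\int(S_\theta^\alpha-\E S_\theta^\alpha)w.
\]
By (K.3), $S_\theta(x)$ is nondecreasing in $t$ and in $h$. Both $S_\theta(x)$ and its increments are Poisson integrals of functions with values in $[0,1]$.

Let $S$ be any such integral, with mean $\lambda>0$, and let $k\ge2$ be an integer. Bernstein's inequality and the bound $|\sqrt S-\sqrt\lambda|\le\min(|S-\lambda|/\sqrt\lambda,|S-\lambda|^{1/2})$ give
\begin{equation}\label{p1}
\|S-\lambda\|_{(k)}\le C(\sqrt{k\lambda}+k),\qquad\|\sqrt S-\sqrt\lambda\|_{(k)}\le C\sqrt k.
\end{equation}
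Since $|y^{2\alpha}-1-\alpha(y^2-1)|\le C(y-1)^2$ for $y\ge0$, it follows that
\begin{equation}\label{p2}
\|S^\alpha-\lambda^\alpha-\alpha\lambda^{-\beta}(S-\lambda)\|_{(k)}\le Ck\lambda^{-\beta}.
\end{equation}
We also have
\begin{equation}\label{p3}
\E S^{\alpha k}\le Ck!\,\lambda^{1\wedge2\alpha}\qquad\text{if }\lambda\le1.
\end{equation}
For $\alpha k\le1$ this follows from Jensen's inequality. Otherwise use $S^{\alpha k}\le S+S^k\le k!(e^S-1)$ and $\E e^S\le e^{(e-1)\lambda}$. Finally,
\begin{equation}\label{p4}
\log\E e^{z(S^\alpha-\E S^\alpha)}\le Cz^2\lambda^{2\alpha-1}\quad
\begin{cases}\text{for all }z\in\R&\text{if }\alpha\le1/2,\\ \text{for }|z|\le c&\text{if }\alpha>1/2.\end{cases}
\end{equation}
In the first case, use \eqref{p1} and $|S^\alpha-\lambda^\alpha|\le\lambda^{\alpha-1/2}|\sqrt S-\sqrt\lambda|$. In the second, expand the exponential and use
\[
\E|S^\alpha-\E S^\alpha|^k\le C^k\big((k\lambda^{2\alpha-1})^{k/2}+k!\,\lambda^{2\alpha-1}\big).
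\]
This follows from \eqref{p1} and \eqref{p2} if $\lambda\ge1$, and from \eqref{p3} if $\lambda\le1$.

\medskip\noindent\emph{Step 2: a norm that controls the fluctuations.}
Fix $a>0$ and put
\[
\Theta_a=[N/2,4N]\times[a,2a],\qquad\tau=(Na^d)^{-1},\qquad Z_\theta(w)=\tau^\alpha\int(S_\theta^\alpha-\E S_\theta^\alpha)w.
\]
On $\Theta_a$, $T_\theta$ equals $Z_\theta$ times the bounded factor $(\tau th^d)^{-\alpha}$. Partition $\R^d$ into lattice cubes $Q$ of side $a$, and let $Q^*=Q+[-2Ra,2Ra]^d$. The variables $S_\theta(x)$, for $x\in Q$ and $\theta\in\Theta_a$, depend only on the points in $Q^*$. The cubes split into a bounded number of classes, within each of which the $Q^*$ are disjoint. Contributions of cubes in one class are independent. Below, concentration inequalities are always applied class by class.

Let $f_a^*=a^{-d}F(Q^*)$ on $Q$. Put $m_a=f_a^{\alpha-1/2}$ if $\alpha<1/2$, $m_a=1$ if $\alpha=1/2$, and $m_a=(f_a^*)^{\alpha-1/2}$ if $\alpha>1/2$. With the convention $0\cdot\infty=0$, define
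\[
|w|_a=\Big(a^{-d}\sum_Q\Big(\int_Qm_a|w|\Big)^2\Big)^{1/2}+\frac{\|w\|_{1/\beta}}\ell .
\]
The first term is at most $\|m_aw\|_2$. For $\theta\in\Theta_a$ we have
\begin{equation}\label{lam}
\frac{f_a}{2\tau}\le\lambda_\theta\le\frac{4f_a^*}\tau,\qquad\text{and hence}\qquad\tau^\alpha\lambda_\theta^{\alpha-1/2}\le C\sqrt\tau\,m_a.
\end{equation}
Write $c_Q=\sqrt\tau\int_Qm_a|w|$. If $|w|_a\le1$, the definition and H\"older's inequality give
\begin{equation}\label{cq}
\sum_Qc_Q^2\le\frac1N,\qquad\tau^\alpha\int_Q|w|\le\ell N^{-\alpha}.
\end{equation}
In the next two lemmas, the constants and the meaning of ``large $N$'' do not depend on $a$ or $w$.

\begin{Lem}\label{lem2}
For large $N$, $\theta\in\Theta_a$ and $1\le u\le\ell^2$,
\[
\PP\big(|Z_\theta(w)|>C|w|_a\sqrt{u/N}\big)\le Ce^{-u}.
\]
\end{Lem}

\begin{proof}
Let $|w|_a=1$ and $\xi_Q=Z_\theta(w\one_Q)$. Apply Jensen's inequality with the probability measure on $Q$ proportional to $m_a|w|$, and then \eqref{p4} and \eqref{lam}. This gives $\E e^{z\xi_Q}\le\exp(Cz^2c_Q^2)$. (If $c_Q=0$, then $\xi_Q=0$.) For $\alpha\le1/2$ the bound holds for all $z$. For $\alpha>1/2$, $m_a$ is constant on $Q$, and the bound holds when $|z|\tau^\alpha\int_Q|w|\le c$. By \eqref{cq}, this allows $z=\pm\sqrt{uN}$. Chernoff's bound with these values concludes the proof.
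\end{proof}

\noindent\emph{Step 3: reduction to a few parameters.}
A direct union bound over polynomially many $\theta$ would cost a factor $\sqrt{\log N}$. The next lemma reduces their number to a power of $\log N$.

\begin{Lem}\label{lem3}
Fix $p\ge1$. Let $w\ge0$, $|w|_a\le1$, and let $\Theta\subset\Theta_a$ have at most $N^p$ points. For large $N$, $\Theta_a$ can be divided into at most $C\ell\delta^{-4}$ deterministic rectangles $[\theta^-,\theta^+]$, with $t^+/t^-$ and $h^+/h^-$ at most $1+\delta^2$, and each rectangle can be given a deterministic set $J\subset\R^d$, so that the following holds. With probability at least $1-1/N$, for all $\theta\in\Theta$,
\begin{equation}\label{osc}
|Z_\theta(w)-Z_{\theta^-}(w)|\le N^{-1/2}+|Z_{\theta^+}(w\one_J)|+|Z_{\theta^-}(w\one_J)|,
\end{equation}
where $\theta^\pm$ and $J$ belong to the rectangle containing $\theta$. The set $J$ is empty if
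\begin{equation}\label{light}
\tau^\alpha\int_{Q\cap\{\lambda_{\theta^-}<\ell^4\}}w\le\ell^{-2}N^{-1/2}\qquad\text{for every }Q.
\end{equation}
\end{Lem}

\begin{proof}
Define a measure
\[
\pi(I)=a^{-d}\sum_Q\int_Qm_aw\int_{Q\cap I}m_aw+\int_I(w/\ell)^{1/\beta}.
\]
It has mass at most one, and $|w\one_I|_a\le\pi(I)^{1/2}+\pi(I)^\beta$. The function $h\mapsto\int\log(1+\lambda_{4N,h})d\pi$ is continuous and nondecreasing, with values in $[0,\log(1+4N)]$. Divide $[a,2a]$ into at most $C\ell\delta^{-2}$ intervals, of ratio at most $1+\delta^2$, on which it increases by at most $\delta^2$. Divide $[N/2,4N]$ into at most $C\delta^{-2}$ intervals of ratio at most $1+\delta^2$. Since $(1+ty')/(1+ty)$ is nondecreasing in $t$ for $y'\ge y\ge0$, each product rectangle satisfies
\begin{equation}\label{logint}
\int\log\frac{1+\lambda_{\theta^+}}{1+\lambda_{\theta^-}}\,d\pi\le2\delta^2.
\end{equation}

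Fix a rectangle and a point $\theta$ in it. Write $\lambda=\lambda_{\theta^-}$, $\nu=\lambda_{\theta^+}-\lambda$ and $\Delta=S_\theta-S_{\theta^-}$, so that $\E\Delta\le\nu$. Split $\R^d$ into
\[
I_0=\{\nu>\delta(1+\lambda)\},\qquad I_1=\{\lambda\ge\ell^4\}\setminus I_0,\qquad I_2=\{\lambda<\ell^4\}\setminus I_0.
\]
We estimate the contribution of each set to $Z_\theta(w)-Z_{\theta^-}(w)$. All deviation bounds are used with $u=(p+2)\ell$, which permits a union bound over $\Theta$.

\emph{The set $I_0$.} By \eqref{logint} and Markov's inequality, $\pi(I_0)\le4\delta$. By Lemma \ref{lem2} at $\theta$ and $\theta^-$, the contribution is at most $C\delta^{\beta\wedge1/2}\sqrt{\ell/N}=o(N^{-1/2})$.

\emph{The set $I_1$.} Here $\nu\le2\delta\lambda$. Expand $S_\theta^\alpha$ and $S_{\theta^-}^\alpha$ by \eqref{p2}. The difference of the linear terms is
\[
\alpha\lambda_\theta^{-\beta}(\Delta-\E\Delta)+\alpha(\lambda_\theta^{-\beta}-\lambda^{-\beta})(S_{\theta^-}-\lambda).
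\]
By \eqref{p1} and \eqref{p2}, the centred version of $S_\theta^\alpha-S_{\theta^-}^\alpha$ therefore has $\|\cdot\|_{(k)}$ norm at most
\[
Ck\lambda^{\alpha-1/2}(\sqrt\delta+\lambda^{-1/2})\le Ck\ell^{-2}\lambda^{\alpha-1/2}.
\]
By Minkowski's inequality and \eqref{lam}, the contribution of $Q\cap I_1$ has norm at most $Ck\ell^{-2}c_Q$. Bernstein's inequality bounds the total by $C\ell^{-1}N^{-1/2}$.

\emph{The set $I_2$.} Here $\nu\le\delta':=2\delta\ell^4$, and $\delta'^{\alpha\wedge\beta}\le2\ell^{-7}$. Put $b_Q=\tau^\alpha\int_{Q\cap I_2}w$. Let $J$ be the union of the sets $Q\cap I_2$ with $b_Q>\ell^{-2}N^{-1/2}$. It is empty under \eqref{light}.

If $\alpha\le1/2$, then $\lambda^{\alpha-1/2}\ge\ell^{-2}$ on $I_2$, so \eqref{lam} gives $b_Q\le C\ell^2c_Q$. If $\alpha>1/2$, then $J$ is empty by \eqref{cq}, and $\nu\le\delta'^{2\beta}(4f_a^*/\tau)^{2\alpha-1}$ on $I_2$. In both cases,
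\[
v_Q:=b_Q^2\sup_{Q\cap I_2}\nu^{1\wedge2\alpha}\le C\ell^{-10}c_Q^2.
\]
Since $0\le S_\theta^\alpha-S_{\theta^-}^\alpha\le\Delta^\alpha$, Jensen's inequality and \eqref{p3} give
\[
\E\Big(\tau^\alpha\int_{Q\cap I_2}(S_\theta^\alpha-S_{\theta^-}^\alpha)w\Big)^k\le Ck!\,v_Qb_Q^{k-2}.
\]
By Bernstein's inequality, the contribution of $I_2\setminus J$ is at most $C\ell^{-1}N^{-1/2}$.

On $J$ we use monotonicity. We may assume $\alpha\le1/2$. The sum of $b_Q$ over the cubes defining $J$ is at most $\ell^2\sqrt N\sum_Qb_Q^2\le C\ell^6N^{-1/2}$. Hence
\[
\mu:=\tau^\alpha\int_J\E(S_{\theta^+}^\alpha-S_{\theta^-}^\alpha)w\le C\delta'^\alpha\ell^6N^{-1/2}=o(N^{-1/2}).
\]
As $S_{\theta^-}\le S_\theta\le S_{\theta^+}$,
\[
-\mu\le(Z_\theta-Z_{\theta^-})(w\one_J)\le(Z_{\theta^+}-Z_{\theta^-})(w\one_J)+\mu.
\]
Adding the contributions proves \eqref{osc}.
\end{proof}

Apply Lemma \ref{lem3} to the positive and negative parts of a weight, and Lemma \ref{lem2} at the corners of the rectangles, with $u$ a large multiple of $\log\ell$. For every signed $w$, every $\Theta$ as above and large $N$, we obtain
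\begin{equation}\label{max}
\PP\Big(\max_{\theta\in\Theta}|T_\theta(w)|>C_p|w|_a\,\eps_N\Big)\le\ell^{-p}.
\end{equation}

\medskip\noindent\emph{Step 4: the weights.}
Assume (F.2). Let $\HH^N$ be the smallest interval containing $\HH_n$ for all $N\le n<2N$. Uniformly on $\HH^N$, we have $h\to0$ and $Nh^d\to\infty$. In Steps 4--6, limits are taken as $N\to\infty$, uniformly in $N\le n<2N$ and $h\in\HH^N$. We treat three families of weights together:
\[
\text{(A) }w_{n,h}=g^\beta;\qquad\text{(B) }w_{n,h}=\hg_{n,h}^{\,\beta},\ \ \alpha\ge\tfrac12;\qquad\text{(C) }w_{n,h}=\E\hg_{n,h}^{\,\beta},\ \ \alpha\le\tfrac12.
\]
In case (B) we fix a realization of $(Y_i)$ for which $\|\hg_{n,h}-g\|_1\to0$ uniformly. By \eqref{dev}, almost every realization qualifies. The weights are then deterministic, and in all cases
\begin{equation}\label{w1}
\|w_{n,h}\|_{1/\beta}\le1,\qquad\|w_{n,h}-g^\beta\|_{1/\beta}\to0.
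\end{equation}

Let $v=f^{2\alpha-1}g^{2\beta}\one_{\{f>0\}}$, which is integrable. Call a bounded set $A$ \emph{good} if $f$, $1/f$ and $g$ are bounded on $A$ and $f_h\to f$ uniformly on $A$ as $h\to0$. By the theorems of Lebesgue and Egorov, an increasing sequence of good sets exhausts $\{f>0\}$ up to a null set. Write $w_A=g^\beta\one_A$. We claim that for every $\eta>0$ there is a good set $A$ with
\begin{equation}\label{w2}
\int_{A^c}v\le\eta^2,\qquad|w_{n,h}-w_A|_h\le\eta\quad\text{for large }N.
\end{equation}
We also claim that $|w_{n,h}|_h\le C$, and that
\begin{equation}\label{w3}
|w_{n,h}-w_{n_0,a}|_h\le C\delta^{\beta\wedge1/2}\qquad\text{if }\ n/n_0,\ h/a\in[1,1+\delta].
\end{equation}

In case (A), \eqref{w3} is trivial. For the other cases, put $q=n_0a^d/(nh^d)$, so that $0\le1-q\le C\delta$. By (K.3), $\hg_{n,h}-q\hg_{n_0,a}$ is nonnegative and has integral $1-q$. Its mean is $\varphi*g$, where $\varphi=K_h-qK_a$ satisfies $0\le\varphi\le K_h$. Thus $w'=w_{n,h}-q^\beta w_{n_0,a}$ has $\|w'\|_{1/\beta}\le(1-q)^\beta$, and $0\le w'\le(\varphi*g)^\beta$ in case (C). Since $w_{n,h}-w_{n_0,a}=q^{-\beta}w'-(q^{-\beta}-1)w_{n,h}$, it suffices to prove \eqref{w3} for $w'$, once $|w_{n,h}|_h\le C$ is known.

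\emph{Suppose $\alpha\ge1/2$.} H\"older's inequality gives
\[
\|m_hw\|_2\le\Big(\int_{\{w\ne0\}}f_h^*\Big)^{\alpha-1/2}\|w\|_{1/\beta}.
\]
So $|w|_h\le C\|w\|_{1/\beta}$. This proves the boundedness claim and \eqref{w3}. With \eqref{w1}, it also gives
\[
|w_{n,h}-w_A|_h\le o(1)+CG(\{f>0\}\setminus A)^\beta+|g^\beta\one_{\{f=0\}}|_h.
\]
If $\alpha=1/2$, the last term vanishes by (F.2). If $\alpha>1/2$, it tends to zero. Indeed, $f_h^*$ is bounded by a constant times the convolution of $f$ with an approximate identity, so $\int_{\{f=0\}}f_h^*\to0$. This proves \eqref{w2}.

\emph{Suppose $\alpha<1/2$.} Since $G\ll F$, H\"older's inequality gives
\begin{equation}\label{hol}
\Big(\int\chi g\Big)^{2\beta}\le\Big(\int\chi f\Big)^{1-2\alpha}\int\chi v\qquad\text{for bounded }\chi\ge0.
\end{equation}
On a cube $Q$ of side $h$ we have $f_h\ge ch^{-d}F(Q)$. For any Borel set $I$, we have $\int_{Q\cap I}g^\beta\le h^{d\alpha}G(Q\cap I)^\beta$. By \eqref{hol},
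\[
h^{-d}\Big(\int_{Q\cap I}m_hg^\beta\Big)^2\le CF(Q)^{2\alpha-1}G(Q\cap I)^{2\beta}\le C\int_{Q\cap I}v.
\]
Summing over $Q$, with $I=\R^d$ and with $I=A^c$, settles case (A).

In case (C), $w_{n,h}\le(K_h*g)^\beta$, and \eqref{hol} gives
\[
m_h^2w_{n,h}^2\le K_h*v,\qquad m_h^2w'^2\le\varphi*v.
\]
These bounds prove the boundedness claim and \eqref{w3}. They also give $\int_{A^c}m_h^2w_{n,h}^2\le\int_{A^c}v+o(1)$. On $A$, the function $m_h^2(w_{n,h}-g^\beta)^2$ tends to zero in measure by \eqref{w1}. It is dominated by the uniformly integrable family $2K_h*v+C$, so its integral over $A$ tends to zero. This proves \eqref{w2}.

\medskip\noindent\emph{Step 5: linearization in the Poisson model.}
Let $\Theta^N$ be the product of $N^{-3}\mathbb Z\cap[N/2,4N]$ and a geometric grid of $\HH^N$ with ratio $1+N^{-1/(\alpha\wedge\beta)}$. It has polynomially many points. We show that, almost surely,
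\begin{equation}\label{poislin}
\max_{N\le n<2N}\ \max_{(t,h)\in\Theta^N}\big|T_{t,h}(w_{n,h})-t^{-1}\overline\Pi_t(\psi)\big|=o(\eps_N).
\end{equation}

Fix $\eta$ and choose $A$ as in \eqref{w2}. There is a set of at most $C\ell\delta^{-2}$ pairs $(n_0,a)$, with $N\le n_0<2N$ and $a\in\HH^N$, such that each $(n,h)$ satisfies the condition in \eqref{w3} for one of them. Write
\[
w_{n,h}=(w_{n,h}-w_{n_0,a})+(w_{n_0,a}-w_A)+w_A.
\]
To the first term apply \eqref{w3} and Lemma \ref{lem2}, with cubes of side $h$ and $u$ a large multiple of $\ell$. A union bound shows that it contributes $o(N^{-1/2})$. By \eqref{w2}, \eqref{max} and a union bound over $(n_0,a)$, the second term contributes at most $C\eta\eps_N$. Here $C$ does not depend on $\eta$.

For the third term, constants may depend on $A$. Cover $\HH^N$ by $O(\ell)$ intervals $[a,2a]$ with $a\in\HH^N$, and on each apply Lemma \ref{lem3} to a fixed multiple of $w_A$. Note that $\tau\to0$ uniformly. Condition \eqref{light} holds for large $N$. Indeed, if $\lambda_{\theta^-}(x)<\ell^4$ for some $x\in A$, then $a^d\le C\ell^4/N$ by \eqref{lam}, and so $\tau^\alpha\int_Qw_A\le C\ell^4/N$. Consequently,
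\begin{equation}\label{corner}
T_\theta(w_A)=(1+O(\delta^2))\,T_{\theta^-}(w_A)+O(N^{-1/2})\qquad(\theta\in\Theta^N).
\end{equation}

At a corner $(t,h)$, the expansion \eqref{p2} gives
\[
T_{t,h}(w_A)=t^{-1}\overline\Pi_t(\psi_h)+\sum_Qr_Q,\qquad\psi_h(y)=\alpha\int K_h(x-y)f_h^{-\beta}(x)w_A(x)dx,
\]
where $r_Q$ is the centred remainder integrated over $Q$, and $\|r_Q\|_{(k)}\le Ck\tau a^d=Ck/N$. At most $Ca^{-d}=CN\tau$ cubes meet $A$. The functions $\psi_h$ are uniformly bounded and converge to $\psi\one_A$ in $L^1(dx)$, hence in $L^2(F)$. Use Bernstein's inequality with $u$ a large multiple of $\log\ell$. Simultaneously at all corners,
\[
\big|T_{t,h}(w_A)-t^{-1}\overline\Pi_t(\psi\one_A)\big|\le C\big(\sqrt\tau+\|\psi_h-\psi\one_A\|_{L^2(F)}\big)\sqrt{\frac uN}+\frac{Cu}N=o(\eps_N).
\]

With $u$ a large multiple of $\ell$, the same inequality gives
\[
|\overline\Pi_t(\psi\one_A)-\overline\Pi_{t^-}(\psi\one_A)|\le C(\delta\sqrt{N\ell}+\ell)=o(\sqrt N)\qquad((t,h)\in\Theta^N).
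\]
Finally, the Hartman--Wintner law, applied to $\varphi(X_i)$ and to the Poisson process, gives
\begin{equation}\label{hw}
\limsup_{t\to\infty}\frac{|\overline\Pi_t(\varphi)|}{t\eps_t}\le2\|\varphi\|_{L^2(F)}\quad\text{a.s.}
\end{equation}
With \eqref{corner}, these estimates show that $T_\theta(w_A)=t^{-1}\overline\Pi_t(\psi\one_A)+o(\eps_N)$ on $\Theta^N$. Since $\|\psi\one_{A^c}\|_{L^2(F)}\le\eta$, the left side of \eqref{poislin} is eventually at most $C\eta\eps_N$, with $C$ independent of $\eta$. Let $\eta\to0$ along a sequence.

\medskip\noindent\emph{Step 6: return to a fixed sample size.}
Fix $n$ and $h$, write $w=w_{n,h}$, and put
\[
\mu_j=\E\int\Big(\frac1n\sum_{i\le j}K_h(x-X_i)\Big)^\alpha w(x)dx.
\]
The sequence $(\mu_j)$ is nondecreasing. It is concave, because $(y+z)^\alpha-y^\alpha$ is nonincreasing in $y$ for $z\ge0$. Also $0\le\mu_j\le(j/n)^\alpha$. By \eqref{L1}, \eqref{dev} and \eqref{w1}, $\mu_j=(j/n)^\alpha\D_\alpha+o(1)$ uniformly for $n/2\le j\le2n$. Compare $\mu_{j+1}-\mu_j$ with the slopes of the chords of length $\lfloor\zeta n\rfloor$ on either side of $j$, and let $N\to\infty$ and then $\zeta\to0$. We find
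\[
n(\mu_{j+1}-\mu_j)\to\alpha\D_\alpha\qquad\text{uniformly for }|j-n|\le n^{2/3}.
\]
Let $t$ be deterministic with $|t-n|\le2n\eps_n$. Then $\E|\mathcal N_t-n|\le Cn\eps_n$, and $\PP(|\mathcal N_t-n|>n^{2/3})$ decays faster than any power of $n$. Therefore, uniformly in such $t$,
\begin{equation}\label{mean}
(nh^d)^{-\alpha}\int(\E S_{t,h}^\alpha)\,w=\E\mu_{\mathcal N_t}=\mu_n+\alpha\D_\alpha\frac{t-n}n+o(\eps_n).
\end{equation}

The probability that $\Gamma_{n+1}-\Gamma_n\le N^{-3}$ for some $n<2N$ is at most $2N^{-2}$. So almost surely, for large $N$, each $n$ in the block has a time $t\in N^{-3}\mathbb Z$ with $\mathcal N_t=n$. By the law of the iterated logarithm, eventually $|t-n|\le2n\eps_n$. At this time $S_{t,h}=nh^d\hf_{n,h}$ and $\overline\Pi_t(\psi)=\sum_{i\le n}\psi(X_i)-t\alpha\D_\alpha$. By \eqref{poislin}, \eqref{hw} and \eqref{mean}, uniformly over the grid of bandwidths,
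\begin{align}
\int(\hf_{n,h}^{\,\alpha}-\E\hf_{n,h}^{\,\alpha})w_{n,h}
&=(t/n)^\alpha T_{t,h}(w_{n,h})+\alpha\D_\alpha\frac{t-n}n+o(\eps_n)\nonumber\\
&=\frac1n\sum_{i=1}^n\big(\psi(X_i)-\alpha\D_\alpha\big)+o(\eps_n).\label{final}
\end{align}

By \eqref{L1}, moving $h$ to an adjacent grid point changes $\hD_{n,h}$, $\tD_{n,h}$ and their means by $O(1/N)$. Case (A) of \eqref{final} thus proves \eqref{lin}. For (ii), we may assume $\alpha\ge1/2$ by symmetry. By independence of the samples,
\[
\tD_{n,h}-\E\tD_{n,h}=\int(\hf_{n,h}^{\,\alpha}-\E\hf_{n,h}^{\,\alpha})\,\hg_{n,h}^{\,\beta}+\int(\hg_{n,h}^{\,\beta}-\E\hg_{n,h}^{\,\beta})\,\E\hf_{n,h}^{\,\alpha}.
\]
Apply case (B) and Fubini's theorem to the first integral. Apply case (C), for the triple $(\beta,g,f)$, to the second. The upper limits in (i) and (ii) follow from the Hartman--Wintner law.

\medskip\noindent\emph{Step 7: proof of (iii).}
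Here $\psi\notin L^2(F)$. Consider $\hD_{n,h}$ first. By the Hewitt--Savage law, its upper limit is almost surely constant. Suppose that it is finite. Put
\[
t_k=2^k,\qquad h_k=t_k^{-2/(5d)},\qquad e_k=\eps_{t_k},\qquad f_k^\circ=\frac{S_{t_k,h_k}}{t_kh_k^d},\qquad U_k=\int(f_k^\circ)^\alpha g^\beta.
\]
Define $\mu_j$ as in Step 6, with $n=t_k$, $h=h_k$ and $w=g^\beta$, and let $z_k=\mu_{t_k}$. Our supposition, at sample size $\mathcal N_{t_k}$, gives $|U_k-\mu_{\mathcal N_{t_k}}|\le Ce_k$ eventually. By concavity $\mu_{j+1}-\mu_j\le\mu_j/j$, and eventually $|\mathcal N_{t_k}-t_k|\le2t_ke_k$. So there is a deterministic $C_0$ such that, almost surely, only finitely many of the events $\{|U_k-z_k|>C_0e_k\}$ occur. Let $p_k$ be the conditional probability of the $k$th event given the process up to time $t_{k-1}$. L\'evy's conditional Borel--Cantelli lemma gives $\sum p_k<\infty$ almost surely.

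Choose a bounded $\phi\ge0$ with $\int\phi^2f=1/2$ and $\int\phi\psi f>4C_0$. A normalized truncation of $\psi$ will do. On the time interval $(t_{k-1},t_k]$, add independent Poisson points at rate $e_k\phi f$. This changes $f_k^\circ$ into $f_k^\circ+\Delta_k$, and $U_k,p_k$ into $U_k',p_k'$. The likelihood ratio of the modified process has second moment $\exp(t_ke_k^2/4)\le\sqrt k$. By the Cauchy--Schwarz inequality, $p_k'^2\le\sqrt k\,p_k$, so the Ces\`aro means of $p_k'^2$ tend to zero almost surely. Bounded convergence gives $\liminf\E p_k'=0$ and $\E p_k\to0$. Along a subsequence, therefore,
\begin{equation}\label{contra}
\PP(U_k'-U_k\le2C_0e_k)\to1.
\end{equation}

On the other hand, $t_ke_kh_k^d\to\infty$. By Devroye's theorem, $f_k^\circ\to f$ and $\Delta_k/e_k\to\phi f/2$ in $L^1(\PP\otimes dx)$. Along a further subsequence both limits hold almost everywhere. Concavity and Fatou's lemma then give, almost surely,
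\[
\liminf\frac{U_k'-U_k}{e_k}\ge\liminf\ \alpha\int\frac{\Delta_k}{e_k}(f_k^\circ+\Delta_k)^{-\beta}g^\beta\ge\frac12\int\phi\psi f>2C_0.
\]
This contradicts \eqref{contra}.

For $\tD_{n,h}$, attach the pair $(X_i,Y_i)$ to $\Gamma_i$, and replace $g$ in $U_k$ by the Poissonized estimator $g_k^\circ$. Given $j$ points $X_i$ and $j'$ points $Y_i$, the mean $\mu_{j,j'}$ of $U_k$ is nondecreasing and concave in each index, and $\mu_{j,j}\le j/t_k$. Hence $0\le\mu_{j+1,j+1}-\mu_{j,j}\le C/t_k$, which again yields $z_k$ and $C_0$. Add pairs at rate $e_k\phi(x)f(x)g(y)$. The added second coordinates can only increase $U_k'$, and $g_k^\circ\to g$ in $L^1(\PP\otimes dx)$. The same contradiction follows.\qed

\bigskip\noindent\textbf{Proof of Corollary \ref{co3}.}
The coefficients defining $\overline\D_{n,h}$ sum to one. By \eqref{lin} on $[h_n',mh_n'']$ and \eqref{bias},
\[
\overline\D_{n,h_n}-\D_\alpha=\frac1n\sum_{i=1}^n\big(\psi(X_i)-\alpha\D_\alpha\big)+o(\eps_n)\quad\text{a.s.}
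\]
The Hartman--Wintner law and differentiation of the maps in \eqref{div} give the upper limits.

In case (a), (F.2) is automatic, and Lemma \ref{lem1} bounds the bias by $C(h^{2\alpha}+(nh)^{-\alpha})=O(n^{-1/2})$.

In case (b), $\{g>0\}$ has finite measure, so (F.2) holds. For small $h$, $f_h(x)=\int K(u)f(x-hu)du$ is bounded away from zero on this set. By \eqref{taylor}, $\E\hD_{n,h}=\Phi(h)+O((nh^d)^{-1})$, where $\Phi(h)=\int f_h^\alpha g^\beta$. The function $\Phi$ has a bounded $m$th derivative near zero, and $\Phi(0)=\D_\alpha$. Its $m$th finite difference at zero with step $h$ is therefore $O(h^m)$. So the bias of $\overline\D_{n,h}$ is $O(h^m+(nh^d)^{-1})=O(n^{-1/2})$.\qed

\begin{thebibliography}{99}

\bibitem{BS} Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.} \textbf{51}, 668--690.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

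\bibitem{BE} Bouzebda, S. and Elhattab, I. (2011). Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy. \emph{Electron. J. Stat.} \textbf{5}, 440--459.

\bibitem{Dev} Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.} \textbf{11}, 896--904.

\bibitem{DNMD} Dhaker, H., Ngom, P., Mendy, P. and Deme, E. H. (2014). Uniform-in-bandwidth consistency for nonparametric estimation of divergence measures. arXiv preprint, June 2014.

\bibitem{EM} Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} \textbf{33}, 1380--1403.

\bibitem{GM} Gin\'e, E. and Mason, D. M. (2008). Uniform in bandwidth estimation of integral functionals of the density function. \emph{Scand. J. Statist.} \textbf{35}, 739--761.

\bibitem{GMZ} Gin\'e, E., Mason, D. M. and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. \emph{Ann. Probab.} \textbf{31}, 719--768.

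\bibitem{HJWW} Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} \textbf{48}, 3228--3250. arXiv:1711.02141.

\bibitem{KKPW} Krishnamurthy, A., Kandasamy, K., P\'oczos, B. and Wasserman, L. (2014). Nonparametric estimation of R\'enyi divergence and friends. \emph{Proc. 31st ICML}. arXiv:1402.2966.

\bibitem{MNS} Mason, D. M., Nadaraya, E. and Sokhadze, G. (2010). Integral functionals of the density. \emph{IMS Collections} \textbf{7}, 153--168.

\bibitem{MSGH} Moon, K. R., Sricharan, K., Greenewald, K. and Hero, A. O. (2018). Ensemble estimation of information divergence. \emph{Entropy} \textbf{20}, 560.

\bibitem{SP} Singh, S. and P\'oczos, B. (2014). Generalized exponential concentration inequality for R\'enyi divergence estimation. \emph{Proc. 31st ICML}. arXiv:1603.08589.

\bibitem{SK} Sreekumar, S. and Kato, K. (2025). Deviation inequalities for R\'enyi divergence estimators via variational expression. arXiv:2508.09382.

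\end{thebibliography}
\end{document}
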